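# Mean Field Fluctuations of Neural Networks: Sobolev Thresholds and Lower Bounds for the Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sirignano and Spiliopoulos proved a central limit theorem for the empirical distribution of the $N$ hidden units of a one-layer network trained by stochastic gradient descent. It holds in the Sobolev space $H^{-J}$ for $J\ge 3\lceil D/2\rceil+7$, where $D$ is the number of parameters per unit. We determine how far $J$ can be lowered and what this costs in accuracy. We keep their hypotheses: a smooth bounded activation, and compactly supported data and initialization. For the lower bounds we add label noise and a spanning condition on the gradients. The central limit theorem then holds if and only if $J>D/2$ and the initial law belongs to $H^{1-J}$. For all $J>D/2$ we find the size of the fluctuations up to constants. If the initial law has a bounded density, the Wasserstein distance to the Gaussian limit at a fixed positive time is $N^{-\min(1/2,\,J/D-1/2)}$, up to a logarithmic factor. We also find the exponent for regular initial laws of lower dimension.

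## 1. Introduction

The training of a wide network with one hidden layer is described, to first order, by a deterministic mean field equation [15, 17]. Sirignano and Spiliopoulos [18] found the next term. The empirical distribution of the parameters satisfies
$$\mu^N_t\approx\bar\mu_t+N^{-1/2}\bar\eta_t, \tag{1.1}$$
where $\bar\mu$ is the mean field limit and $\bar\eta$ is Gaussian. Their theorem holds in a Sobolev space of large negative order and gives no rate. Under a non-degeneracy condition, we identify all the spaces $H^{-J}$ in which (1.1) is valid. For initial laws with a well-defined dimension, we also find its accuracy at a fixed time, up to a logarithm.

Two length scales limit the approximation. If the initial law has dimension $\kappa$, neighbouring units are about $N^{-1/\kappa}$ apart. In addition, all units are trained on the same data, so the noise displaces them coherently by about $N^{-1/2}$. Below the larger of these scales the empirical distribution does not look Gaussian. The first scale dominates when $\kappa>2$ and the second when $\kappa<2$.

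The proofs work with the random flow that carries the units, as Braun and Hepp [5] did for Vlasov dynamics and Chen, Rotskoff, Bruna and Vanden-Eijnden [7] did for gradient flow training. The lower bounds rest on the ellipticity of the fluctuations of this flow. For the upper bound on the rate, we extend a Gaussian coupling inequality of Zhai [20] and Eldan, Mikulincer and Zhai [12] from balls to ellipsoids, using the martingale embedding method of [12].

The argument of [18] follows the Hilbert space approach of [13], in which each Hilbert–Schmidt embedding costs $D/2$ derivatives. Later work treats mini-batches [9], the limiting covariance [8] and nonlinear observables [10], in weighted spaces with $J\ge4\lceil D/2\rceil+7$. For interacting diffusions on the torus, [19] reaches $J>D/2$ in an $L^2$ sense in time and $J>D/2+2$ uniformly in time. Gess, Gvalani and Konarovskyi [14] prove an optimal rate for a continuous-time SPDE model of training. For the algorithm itself, their error in (1.1) is $o(N^{-1/2})$. For other particle systems, rates are known for single smooth observables [1, 4, 11] and in Sobolev spaces of large negative order [6].

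We now describe the model. Let $\theta=(c,w)\in\mathbb R^D$, where $D=d+1\ge2$, and let $\phi_x(\theta)=c\,\sigma(w\cdot x)$. The network is $x\mapsto\frac1N\sum_i\phi_x(\theta^i)$. Given samples $z_k=(x_k,y_k)$ and a learning rate $\alpha>0$, stochastic gradient descent is
$$\theta^i_{k+1}=\theta^i_k+\frac\alpha N\big(y_k-\langle\phi_{x_k},\nu^N_k\rangle\big)\nabla\phi_{x_k}(\theta^i_k),\qquad \nu^N_k=\frac1N\sum_{i=1}^N\delta_{\theta^i_k}.$$
Fix $T<\infty$ and set $\mu^N_t=\nu^N_{\lfloor Nt\rfloor}$. The hypotheses of [18] are in force throughout.

**Assumption 1.1.**
- The activation satisfies $\sigma\in C_b^\infty(\mathbb R)$.
- The samples are i.i.d. copies of $(X,Y)$, whose law $\pi$ has compact support.
- The $\theta^i_0$ are i.i.d., independent of the samples, and their law $\bar\mu_0$ has compact support.

### 1.1 The Known Limit Theorems

By [17], $\mu^N_t$ converges to $\bar\mu_t=(\Phi_t)_\#\bar\mu_0$. Here $\#$ denotes push-forward, and $\Phi_t$ is the flow of
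$$b_t(\theta)=\alpha\int\big(y-\langle\phi_x,\bar\mu_t\rangle\big)\nabla\phi_x(\theta)\,\pi(dx,dy).$$
The fluctuation process is $\eta^N_t=\sqrt N(\mu^N_t-\bar\mu_t)$. We write $\|\cdot\|_r$ for the norm of $H^r=H^r(\mathbb R^D)$, $r\in\mathbb R$.

**Theorem 1.2** ([18]). *If $J\ge3\lceil D/2\rceil+7$, then $\eta^N$ converges in distribution in the Skorokhod space $D_{H^{-J}}([0,T])$ to a centered Gaussian process $\bar\eta$ with continuous paths.*

The space used in [18] is $W^{-J,2}(\Theta)$ for a bounded domain $\Theta$. The two formulations are equivalent because all supports lie in a fixed compact subset of $\Theta$.

### 1.2 Main Results

Lower bounds require that training produce some noise. For example, nothing moves if $\sigma=\tanh$ and $\bar\mu_0=\delta_0$. Fix $t\in(0,T]$, and let $\mathcal X$ be the support of the law of $X$.

**Assumption 1.3** (used only for lower bounds).
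- $\operatorname{Var}(Y\mid X)>0$ almost surely.
- For every $\theta\in\operatorname{supp}\bar\mu_0$ there is $s\in[0,t]$ such that the vectors $\nabla\phi_x(\Phi_s(\theta))$, $x\in\mathcal X$, span $\mathbb R^D$.

**Example 1.4.** Let $\sigma$ be the logistic function and let $\mathcal X$ have nonempty interior. Let $Y\in\{0,1\}$ with $0<\mathbb P(Y=1\mid X)<1$, and suppose $\mathbb E[c_0\mid w_0]=0$. Then Assumption 1.3 holds for every $t>0$.

Indeed, suppose $c\neq0$ and $q_0\sigma(w\cdot x)+c\,\sigma'(w\cdot x)\,q\cdot x=0$ on $\mathcal X$. By analyticity this holds for all $x$. Taking $x=0$ gives $q_0=0$, and then $q=0$. A trajectory that starts at $c=0$ has initial velocity $\dot c=\alpha\,\mathbb E[Y\sigma(w\cdot X)]>0$, so it leaves $\{c=0\}$ at once.

The first result gives the range of the central limit theorem.

**Theorem 1.5.** *Let $J\in\mathbb R$.*

1. *If $J>D/2$ and $\bar\mu_0\in H^{1-J}$, then $\eta^N$ converges in distribution to $\bar\eta$ in $D_{H^{-J}}([0,T])$.*
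2. *If either condition fails and Assumption 1.3 holds, then no subsequence of $\|\eta^N_t\|_{-J}$ is bounded in probability.*

In particular, Theorem 1.2 holds for every $J>D/2+1$. It fails at $J=D/2+1$ in Example 1.4 whenever $\bar\mu_0$ has an atom.

The second result gives the size of the fluctuations on both sides of the threshold. With $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, put
$$\mathcal E(M)=\int_{|\xi|\le M}\langle\xi\rangle^{2-2J}\,|\widehat{\bar\mu_0}(\xi)|^2\,d\xi .$$

**Theorem 1.6.** *Let $J>D/2$. There is $C$ such that, for all large $N$,*
$$\mathbb E\sup_{s\le T}\|\eta^N_s\|_{-J}^2\le C\,\mathcal E(\sqrt N).$$
*Under Assumption 1.3 we also have $\mathbb E\|\eta^N_t\|^2_{-J}\ge C^{-1}\mathcal E(\sqrt N)$.*

The third result gives the accuracy of (1.1). We say that $\bar\mu_0$ *has dimension* $\kappa\in[0,D]$ if there is $C$ such that, for all $h\in(0,1]$, every ball of radius $h$ has mass at most $Ch^\kappa$ and the support is covered by $Ch^{-\kappa}$ such balls. For random elements of $H^{-J}$, let $\mathcal W_p(\eta,\eta')$ be the infimum of $(\mathbb E\|\eta-\eta'\|_{-J}^p)^{1/p}$ over all couplings.

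**Theorem 1.7.** *Let $\bar\mu_0$ have dimension $\kappa$, and put $\beta=J-D/2$. Suppose $\beta>\max(0,1-\kappa/2)$, which is the condition of Theorem 1.5(1) for such a law. Define*
$$\gamma=\min\Big\{\frac12,\ \frac{\beta+\kappa/2}{\max(\kappa,2)}-\frac12\Big\}.$$
*There is $C$ such that, for all large $N$,*
$$\mathcal W_2(\eta^N_t,\bar\eta_t)\le C N^{-\gamma}(\log N)^{3/2}.$$
*Under Assumption 1.3 we also have $\mathcal W_1(\eta^N_t,\bar\eta_t)\ge C^{-1}N^{-\gamma}$.*

Under Assumption 1.3 the results specialize as follows.

| Initialization | $\kappa$ | The CLT holds iff | $\gamma$ |
|---|---|---|---|
| Bounded density | $D$ | $J>D/2$ | $\min\{\frac12,\frac JD-\frac12\}$ |
| $c_0\in\{0,\pm1\}$, $w_0$ with bounded density, $d\ge2$ | $d$ | $J>D/2$ | $\min\{\frac12,\frac{J-D/2}{d}\}$ |
| The same with $d=1$ | $1$ | $J>3/2$ | $\min\{\frac12,\frac{J-3/2}2\}$ |
| Finite support | $0$ | $J>D/2+1$ | $\min\{\frac12,\frac{J-D/2-1}2\}$ |

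For a bounded density, the Gaussian limit thus appears as soon as $J>D/2$, but the exponent $1/2$ is reached only at $J=D$. When $0<\beta<1-\kappa/2$, Theorem 1.6 shows that the root mean square of $\|\mu^N_t-\bar\mu_t\|_{-J}$ has order $N^{-\beta/2-\kappa/4}$, which is much larger than $N^{-1/2}$.

### 1.3 Outline of Paper

Section 2 collects facts about Sobolev spaces. Section 3 expands the random flow and proves ellipticity. Section 4 bounds the fluctuation process from above and below. Sections 5 and 6 prove the upper and lower bounds for the Gaussian approximation. Section 7 assembles the main results, and Section 8 concludes. The coupling inequality and two standard lemmas are proved in the appendices.

## 2. Sobolev Spaces

We use the norm $\|\rho\|_r^2=\int\langle\xi\rangle^{2r}|\hat\rho(\xi)|^2d\xi$. Let $\Pi_M$ be the Fourier projection onto $\{|\xi|\le M\}$, and let $\Pi_M^\perp=I-\Pi_M$. For an integer $m\ge|r|$, multiplication by $g$ has norm at most $C\|g\|_{C^m}$ on $H^r$. The probability measures form a bounded subset of $H^{-J}$ when $J>D/2$. Constants in $\lesssim$ and $\asymp$ never depend on $N$ or on the scale parameters $M,R,L,h$.

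The next two lemmas are standard and are proved in Appendix B.

**Lemma 2.1.** *For each $r\in\mathbb R$ there is $m$ with the following property. If $\Psi=\mathrm{id}+u$ is a diffeomorphism of $\mathbb R^D$, then*
$$\|\Psi_\#\rho\|_r\lesssim\|\rho\|_r,\qquad \|\Psi_\#\rho-\rho\|_r\lesssim\|u\|_{C^m}\|\rho\|_{r+1},$$
$$\|\Psi_\#\rho-\rho+\operatorname{div}(u\rho)\|_r\lesssim\|u\|_{C^m}^2\|\rho\|_{r+2}.$$
*The constants depend only on $r$, $D$ and a bound for the $C^m$ norms of $u$ and $\Psi^{-1}-\mathrm{id}$.*

**Lemma 2.2.** *For a probability measure $\mu$, put $I_\mu(R)=\int_{|\xi|\le R}|\hat\mu|^2$ and $\Gamma_\mu(h)=\mu\otimes\mu\{|\theta-\theta'|\le h\}$. Then*
$$\Gamma_\mu(2h)\lesssim\Gamma_\mu(h),\qquad I_\mu(R)\asymp R^D\,\Gamma_\mu(1/R),$$
*with constants depending only on $D$.*

We record some consequences for $J>D/2$ and $M,L\ge1$. Integration by parts gives
$$\|\Pi_M\mu\|_{1-J}^2=\langle M\rangle^{2-2J}I_\mu(M)+(2J-2)\int_0^MR\langle R\rangle^{-2J}I_\mu(R)\,dR. \tag{2.1}$$
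Both terms are positive, since $J>1$. The maps $\Phi_s$ are uniformly bi-Lipschitz on $\operatorname{supp}\bar\mu_0$, so $I_{\bar\mu_s}\asymp I_{\bar\mu_0}$. Lemma 2.2 also gives $I_\mu(LM)\lesssim L^DI_\mu(M)$, and a sum over dyadic shells then gives $\|\Pi_M^\perp\mu\|_{-J}^2\lesssim M^{-2J}I_\mu(M)$. Therefore, uniformly in $s\le T$,
$$\|\Pi_M\bar\mu_s\|_{1-J}^2\asymp\mathcal E(M),\qquad M^2\|\Pi^\perp_M\bar\mu_s\|^2_{-J}\lesssim\mathcal E(M),\qquad \mathcal E(LM)\lesssim L^2\mathcal E(M). \tag{2.2}$$
The third bound follows from the second.

If $\mu$ has an atom, then $I_\mu(R)\gtrsim R^D$, so $\mu\notin H^{-D/2}$ by (2.1).

If $\bar\mu_0$ has dimension $\kappa$, then so does $\bar\mu_s$, and $\Gamma_{\bar\mu_s}(h)\asymp h^\kappa$ for $h\le1$. The lower bound here follows from the covering condition and the Cauchy–Schwarz inequality. Hence
$$I_{\bar\mu_s}(R)\asymp R^{D-\kappa},\qquad R\ge1. \tag{2.3}$$
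By (2.1), such a law lies in $H^{1-J}$ exactly when $\beta+\kappa/2>1$. If $\beta+\kappa/2<1$, then $\mathcal E(\sqrt N)\asymp N^{1-\beta-\kappa/2}$.

## 3. Preliminary Calculations

From now on $N$ is large. The letter $Z$ denotes a nonnegative random variable, which may depend on $N$ and change from line to line, such that $\mathbb E[Z^p\mid\theta^1_0]\le C_p$ for every $p$. The conditioning is needed only in Lemma 6.2. For example, Burkholder's inequality in Hilbert space gives $\|\eta^N_0\|_{-J}\le Z$ for $J>D/2$.

### 3.1 Expansion of the random flow

Gronwall's inequality, applied first to $\max_i|c^i_k|$ and then to the $w^i_k$, shows that the parameters stay in a fixed compact set for $k\le NT$. The same holds for the mean field trajectories. We multiply $\phi_x$ by a smooth cutoff that equals one near this set and is supported in a ball $B$. This changes neither $\mu^N$ nor $\bar\mu$.

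For a map $\Psi$, a distribution $\rho$ and $z=(x,y)$, define
$$F(\Psi,\rho,z)=\alpha\big(y-\langle\phi_x\circ\Psi,\rho\rangle\big)(\nabla\phi_x)\circ\Psi,\qquad \bar F=\int F\,d\pi,\qquad \tilde F=F-\bar F.$$
Then $\dot\Phi_s=\bar F(\Phi_s,\bar\mu_0)$. Also $\theta^i_k=\Phi^N_k(\theta^i_0)$, where
$$\Phi^N_0=\mathrm{id},\qquad\Phi^N_{k+1}=\Phi^N_k+N^{-1}F(\Phi^N_k,\mu^N_0,z_k).$$
The map $\Phi^N_k$ is a composition of at most $NT$ maps $\mathrm{id}+N^{-1}g$, with $g$ supported in $B$ and bounded in every $C^m$. By the chain rule and Gronwall's inequality it is a diffeomorphism, and the derivatives of each order of $\Phi_k^N$ and its inverse have deterministic bounds. The same is true of $\Phi_s$.

Put $\Psi^N_s=\Phi^N_{\lfloor Ns\rfloor}\circ\Phi_s^{-1}$ and $n=\lfloor Nt\rfloor$.

**Lemma 3.1.** *For every $m$, $\sup_{s\le T}\|\Psi^N_s-\mathrm{id}\|_{C^m}\le ZN^{-1/2}$. Moreover,*
$$\|\sqrt N(\Psi^N_t-\mathrm{id})-U^N\|_{C^m}\le ZN^{-1/2},$$
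*where $U^N=U^{0,N}+U^{1,N}$ and*
$$U^{0,N}=\frac1{\sqrt N}\sum_{i=1}^Nu[\theta^i_0],\qquad U^{1,N}=\frac1{\sqrt N}\sum_{k<n}v_{k/N}[z_k].$$
*The vector fields $u[\theta]$ and $v_s[z]$ do not depend on $N$. They are supported in $B$ and centered under $\bar\mu_0$ and $\pi$ respectively. In every $C^m$ they are uniformly bounded, and $v_s[z]$ is uniformly Lipschitz in $s$.*

*Proof.* By Sobolev embedding it suffices to work in the Hilbert space $\mathcal H^m$ of $H^m$ vector fields vanishing outside $B$, for each integer $m>D/2$. Since $H^m$ is an algebra and $\phi_x$ is smooth, $F$ is a smooth map from $(\mathrm{id}+\mathcal H^m)\times H^{-m}$ to $\mathcal H^m$. Its derivatives are bounded on bounded sets, uniformly in $z$.

The error $e_k=\Phi^N_k-\Phi_{k/N}$ satisfies
$$N(e_{k+1}-e_k)=\bar F(\Phi^N_k,\mu^N_0)-\bar F(\Phi_{k/N},\bar\mu_0)+\tilde F(\Phi^N_k,\mu^N_0,z_k)+O(N^{-1}).$$
The terms $\tilde F$ are bounded martingale differences, and $\|\mu^N_0-\bar\mu_0\|_{-m}\le ZN^{-1/2}$. The inequalities of Burkholder and Gronwall give $\max_k\|e_k\|_m\le ZN^{-1/2}$. This proves the first claim.

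Let $\mathcal A_s$ and $\mathcal B_s$ be the derivatives of $\bar F$ in $\Psi$ and in $\rho$ at $(\Phi_s,\bar\mu_0)$. Let $\tilde F_s(z)=\tilde F(\Phi_s,\bar\mu_0,z)$. All three are Lipschitz in $s$. Taylor's formula gives
$$N(e_{k+1}-e_k)=\mathcal A_{k/N}e_k+\mathcal B_{k/N}(\mu^N_0-\bar\mu_0)+\tilde F_{k/N}(z_k)+r_k+r_k',$$
where $\|r_k\|_m\le Z/N$ and the $r_k'$ are martingale differences with $\|r'_k\|_m\le ZN^{-1/2}$.

Let $\mathcal S_{t,s}$ be the propagator of the equation $\dot e=\mathcal A_se$ in $\mathcal H^m$. It satisfies
$$\mathcal S_{t,(k+1)/N}(I+N^{-1}\mathcal A_{k/N})=\mathcal S_{t,k/N}+O(N^{-2}).$$
Sum the increments of $\mathcal S_{t,k/N}e_k$, using Burkholder's inequality for the $r'_k$. Up to an error of norm at most $Z/N$, we obtain
$$\Phi^N_n-\Phi_t=\int_0^t\mathcal S_{t,s}\mathcal B_s(\mu^N_0-\bar\mu_0)\,ds+\frac1N\sum_{k<n}\mathcal S_{t,k/N}\tilde F_{k/N}(z_k).$$
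The lemma follows with
$$u[\theta]=\Big(\int_0^t\mathcal S_{t,s}\mathcal B_s(\delta_\theta-\bar\mu_0)\,ds\Big)\circ\Phi_t^{-1},\qquad v_s[z]=\big(\mathcal S_{t,s}\tilde F_s(z)\big)\circ\Phi_t^{-1}.\qquad\square$$

### 3.2 Linearization of the fluctuation process

For every $s\le T$,
$$\eta^N_s=(\Psi^N_s)_\#(\Phi_s)_\#\eta^N_0+\sqrt N\big((\Psi^N_s)_\#\bar\mu_s-\bar\mu_s\big). \tag{3.1}$$
At the fixed time $t$ we abbreviate $\Psi=\Psi^N_t$ and $\zeta^N=(\Phi_t)_\#\eta^N_0$. Thus $\zeta^N$ is the empirical process of an i.i.d. sample from $\bar\mu_t$. Define
$$\mathcal L^N=\zeta^N-\operatorname{div}(U^N\bar\mu_t),\qquad\mathcal R^N\rho=\sqrt N(\Psi_\#\rho-\rho)+\operatorname{div}(U^N\rho).$$
Then
$$\eta^N_t-\mathcal L^N=(\Psi_\#\zeta^N-\zeta^N)+\mathcal R^N\bar\mu_t. \tag{3.2}$$
By Lemmas 2.1 and 3.1, for each $r$ and all $\rho$,
$$\begin{aligned}\|\Psi_\#\rho-\rho\|_r&\le Z\min\{\|\rho\|_r,\ N^{-1/2}\|\rho\|_{r+1}\},\\ \|\mathcal R^N\rho\|_r&\le Z\min\{\|\rho\|_{r+1},\ N^{-1/2}\|\rho\|_{r+2}\}.\end{aligned} \tag{3.3}$$
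In particular,
$$\|\eta^N_t-\mathcal L^N\|_{-J-2}\le ZN^{-1/2}\qquad\text{for }J>D/2. \tag{3.4}$$

Let $\mathbb W_0$ and $\mathbb W_1$ be independent Gaussian white noises with intensities $\bar\mu_0(d\theta)$ and $1_{[0,t]}(s)\,ds\,\pi(dz)$. Set
$$\zeta=\int(\delta_{\Phi_t(\theta)}-\bar\mu_t)\,d\mathbb W_0,\qquad U^0=\int u[\theta]\,d\mathbb W_0,\qquad U^1=\int v_s[z]\,d\mathbb W_1.$$
Apply Lindeberg's theorem to $\langle f,\mathcal L^N\rangle$ for $f\in C_c^\infty$ and use (3.4). This identifies the limit in Theorem 1.2:
$$\bar\eta_t\overset{d}{=}\zeta-\operatorname{div}\big((U^0+U^1)\bar\mu_t\big). \tag{3.5}$$

### 3.3 Ellipticity

Let $Q(\theta)$ be the covariance matrix of $U^1(\theta)$.

**Lemma 3.2.** *Under Assumption 1.3, $Q$ is uniformly positive definite on a neighbourhood $\mathcal O$ of $\operatorname{supp}\bar\mu_t$.*

*Proof.* By continuity and compactness it suffices to treat one point $\Phi_t(\theta)$ with $\theta\in\operatorname{supp}\bar\mu_0$. Suppose $Q(\Phi_t(\theta))q=0$. Define a linear functional on $\mathcal H^m$ and a function on $\mathcal X$ by
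$$\ell_s(e)=q\cdot(\mathcal S_{t,s}e)(\theta),\qquad a_s(x)=\ell_s\big((\nabla\phi_x)\circ\Phi_s\big).$$
For every $s\le t$ we have $\ell_s(\tilde F_s(z))=0$ for $\pi$-almost every $z$. This says that $(Y-\langle\phi_X,\bar\mu_s\rangle)a_s(X)$ is almost surely constant. Its conditional variance given $X$ is $\operatorname{Var}(Y\mid X)a_s(X)^2$. Hence $a_s=0$ on $\mathcal X$.

Next,
$$\mathcal A_se=\big((\nabla b_s)\circ\Phi_s\big)e-\alpha\int\big\langle((\nabla\phi_x)\circ\Phi_s)\cdot e,\bar\mu_0\big\rangle\,(\nabla\phi_x)\circ\Phi_s\ \pi(dx,dy).$$
Since $a_s=0$, the functional $\ell_s$ annihilates the second term. The equation $\dot\ell_s=-\ell_s\mathcal A_s$ therefore reduces to $\dot\ell_s(e)=-\ell_s(((\nabla b_s)\circ\Phi_s)e)$, with $\ell_t(e)=q\cdot e(\theta)$. Its unique solution is $\ell_s(e)=q_s\cdot e(\theta)$, where
$$\dot q_s=-\nabla b_s(\Phi_s(\theta))^\top q_s,\qquad q_t=q.$$
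Thus $q_s\cdot\nabla\phi_x(\Phi_s(\theta))=0$ for all $s\le t$ and $x\in\mathcal X$. The spanning condition gives $q_s=0$ for some $s$, so $q=0$. $\square$

Ellipticity lets us recover the gradient of $\bar\mu_t$ from the fluctuations.

**Lemma 3.3.** *Under Assumption 1.3 there are random functions $W^N_l$ and deterministic functions $g^N_l$ such that*
$$\partial_l\bar\mu_t=g^N_l\bar\mu_t-\mathbb E[W^N_l\mathcal L^N],\qquad l=1,\dots,D.$$
*They satisfy $\|W^N_l\|_{C^m}\le Z$ and $\|g^N_l\|_{C^m}\lesssim1$ for every $m$.*

*Proof.* The covariance matrix $Q_N(\theta)$ of $U^{1,N}(\theta)$ is a Riemann sum for $Q(\theta)$, so $Q_N\to Q$ in every $C^m$. Choose $\psi\in C_c^\infty(\mathcal O)$ equal to one near $\operatorname{supp}\bar\mu_t$, and set $W^N=\psi Q_N^{-1}U^{1,N}$. Then $\mathbb E[W^N_lU^{1,N}]$ is $\psi$ times the $l$-th basis vector. Since $W^N$ is centered and independent of the initialization,
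$$\mathbb E[W^N_l\mathcal L^N]=-\mathbb E[W^N_l\operatorname{div}(U^{1,N}\bar\mu_t)]=-\partial_l\bar\mu_t+\mathbb E[U^{1,N}\cdot\nabla W^N_l]\,\bar\mu_t.$$
Take $g^N_l=\mathbb E[U^{1,N}\cdot\nabla W^N_l]$. $\square$

## 4. Bounds on the Fluctuation Process

In this section $J>D/2$.

### 4.1 Upper bound and control of high frequencies

**Lemma 4.1.** *We have $\sup_{s\le T}\|\eta^N_s\|_{-J}\le Z\,\mathcal E(\sqrt N)^{1/2}$. If $\bar\mu_0\in H^{1-J}$, then also*
$$\lim_{M\to\infty}\limsup_{N\to\infty}\mathbb E\sup_{s\le T}\|\Pi_M^\perp\eta^N_s\|_{-J}=0. \tag{4.1}$$

*Proof.* Split $\bar\mu_s$ at frequency $\sqrt N$ in (3.1). Lemmas 2.1 and 3.1 give
$$\|\eta^N_s\|_{-J}\lesssim\|\eta^N_0\|_{-J}+Z\|\Pi_{\sqrt N}\bar\mu_s\|_{1-J}+\sqrt N\|\Pi^\perp_{\sqrt N}\bar\mu_s\|_{-J}.$$
The first claim follows from (2.2) and $\mathcal E(1)>0$.

For the second, write (3.1) as $\eta^N_s=\mathcal T_s\eta^N_0+\mathcal T_s'\bar\mu_0$. For each $r$, the operators $\mathcal T_s:H^r\to H^r$ and $\mathcal T'_s:H^{r+1}\to H^r$ have norm at most $Z$, uniformly in $s$. Split $\eta^N_0$ and $\bar\mu_0$ at frequency $M$. Use $r=-J$ for the high frequencies and $r=1-J$ for the low ones. This gives
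$$\sup_s\|\Pi^\perp_{M^2}\eta^N_s\|_{-J}\le Z\Big(\|\Pi_M^\perp\eta^N_0\|_{-J}+\|\Pi^\perp_M\bar\mu_0\|_{1-J}+\frac{\|\eta^N_0\|_{-J}+\|\bar\mu_0\|_{1-J}}M\Big).$$
Since $\mathbb E|\widehat{\eta^N_0}(\xi)|^2\le1$, the bracket tends to zero in $L^2$ as $M\to\infty$, uniformly in $N$. $\square$

### 4.2 Lower bound

**Lemma 4.2.** *Under Assumption 1.3, $\mathbb E\|\eta^N_t\|_{-J}^2\gtrsim\mathcal E(\sqrt N)$.*

*Proof.* Write $E_N=(\mathbb E\|\eta^N_t\|_{-J}^2)^{1/2}$. We first show that $E_N\gtrsim1$. Let $c$ be the first coordinate of $\theta$. Choose $f\in C_c^\infty$ equal to $e^{\lambda c}$ near $B$, with $\lambda\ge1+\sup_N\|g^N_1\|_\infty$. By Lemma 3.3,
$$\mathbb E\langle W^N_1f,\mathcal L^N\rangle=\langle(\lambda+g^N_1)f,\bar\mu_t\rangle\ge\langle f,\bar\mu_t\rangle>0.$$
By (3.4) the left side is at most $C(E_N+N^{-1/2})$. Hence $E_N\gtrsim1$.

For $M\ge1$ introduce the norm
$$\|\rho\|_*=\|\Pi_M\rho\|_{-J}+M^2\|\Pi_M^\perp\rho\|_{-J-2}.$$
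It satisfies $\|\rho\|_*\lesssim\min\{\|\rho\|_{-J},M^2\|\rho\|_{-J-2}\}$. Applying this to $g\,\Pi_M\rho$ and $g\,\Pi_M^\perp\rho$ shows that $\|g\rho\|_*\lesssim\|g\|_{C^m}\|\rho\|_*$ for $m\ge J+2$, uniformly in $M$. By (2.2) and Lemma 3.3,
$$\mathcal E(M)^{1/2}\lesssim1+\sum_l\|\partial_l\bar\mu_t\|_*\lesssim1+\big(\mathbb E\|\mathcal L^N\|_*^2\big)^{1/2}.$$

We compare $\mathcal L^N$ with $\eta^N_t$ through (3.2). We have $\|\Psi_\#\zeta^N-\zeta^N\|_*\le Z$. By (3.3) and (2.2),
$$\|\mathcal R^N\bar\mu_t\|_*\le\frac Z{\sqrt N}\Big(\|\Pi_M\bar\mu_t\|_{2-J}+M^2\|\Pi_M^\perp\bar\mu_t\|_{-J}\Big)\le\frac{ZM}{\sqrt N}\,\mathcal E(M)^{1/2}.$$
Consequently
$$\mathcal E(M)^{1/2}\le C(1+E_N)+CMN^{-1/2}\mathcal E(M)^{1/2}.$$
Take $M=\delta\sqrt N$, with $\delta\le1$ fixed and $C\delta\le1/2$. Then $\mathcal E(\delta\sqrt N)^{1/2}\lesssim1+E_N\lesssim E_N$. The last bound in (2.2) completes the proof. $\square$

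## 5. Gaussian Approximation

For $A=I$ and identically distributed summands, the following inequality is due to [12]. We need a general $A$ in order to couple all frequency scales at once. In the next two lemmas, $\mathcal W_2$ refers to the norm of the space at hand.

**Lemma 5.1.** *Let $V_1,\dots,V_k$ be independent centered random vectors in the unit ball of $\mathbb R^m$, and let $A$ be an $m\times m$ matrix. Let $S=A\sum_iV_i$, and let $G$ be a centered Gaussian vector with the same covariance. Then*
$$\mathcal W_2(S,G)^2\le C\,\|A\|_{\rm HS}^2\log(2k),$$
*where $C$ is an absolute constant and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.*

The proof is in Appendix A.

Say that a bounded subset $\mathcal K$ of a separable Hilbert space has *width exponent* $a$ if, for every $m\ge1$, it lies within distance $Cm^{-a}$ of a subspace of dimension at most $m$. This property is preserved by finite unions and by sums of sets.

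**Lemma 5.2.** *Let $\mathcal K$ have width exponent $a\in(0,1/2]$. Let $S=N^{-1/2}\sum_i\Xi_i$, where the $\Xi_i$ are at most $(1+T)N$ independent centered random elements of $\mathcal K$. Let $G$ be centered Gaussian with the same covariance. Then $\mathcal W_2(S,G)\lesssim N^{-a}(\log N)^{3/2}$.*

*Proof.* Let $H_j$ be the sum of the subspaces corresponding to $m=1,2,4,\dots,2^j$, and let $H_{-1}=\{0\}$. Let $P_j$ be the orthogonal projection onto $H_j\ominus H_{j-1}$. Then $P_j$ has rank at most $2^j$, and $\|P_j\Xi_i\|\le C_02^{-ja}$.

Put $\ell=\lceil\log_2N\rceil$, and on $H_\ell$ define
$$A=C_0\sqrt{\ell+1}\,\sum_{j=0}^\ell2^{-ja}P_j,\qquad V_i=A^{-1}\sum_{j=0}^\ell P_j\Xi_i.$$
Then $\|V_i\|\le1$ and $\|A\|_{\rm HS}^2\lesssim\ell^2N^{1-2a}$. By Lemma 5.1, the projections of $S$ and $G$ onto $H_\ell$ are at $\mathcal W_2$-distance $\lesssim N^{-a}\ell^{3/2}$. Their components orthogonal to $H_\ell$ both have $L^2$ norm $\lesssim N^{-a}$. $\square$

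**Lemma 5.3.** *Under the hypotheses of Theorem 1.7, $\mathcal W_2(\eta^N_t,\bar\eta_t)\lesssim N^{-\gamma}(\log N)^{3/2}$.*

*Proof.* Put $\beta'=\beta+\kappa/2-1>0$. By considering $\kappa\ge2$ and $\kappa<2$ separately, we see that
$$\gamma=\min\{1/2,\ \beta/\kappa,\ \beta/2,\ \beta'/2\},$$
where $\beta/0=\infty$. We compare $\eta^N_t$ with $\mathcal L^N$, then $\mathcal L^N$ with a Gaussian, and finally that Gaussian with $\bar\eta_t$.

*Step 1: linearization.* Take $M=\sqrt N$. By (3.2) and (3.3),
$$\|\eta^N_t-\mathcal L^N\|_{-J}\le Z\Big(\frac{\|\Pi_M\zeta^N\|_{1-J}}M+\|\Pi_M^\perp\zeta^N\|_{-J}\Big)+Z\Big(\frac{\|\Pi_M\bar\mu_t\|_{2-J}}M+\|\Pi^\perp_M\bar\mu_t\|_{1-J}\Big).$$
For $r>0$ let
$$\Sigma_r=\sum_{j\ge0}\min(1,4^j/N)\,4^{-jr}\lesssim N^{-\min(r,1)}\log N.$$
Since $\mathbb E|\widehat{\zeta^N}(\xi)|^4\lesssim1$, Minkowski's inequality and a sum over dyadic shells bound the $L^4$ norm of the first bracket by $C\Sigma_\beta^{1/2}$. By (2.3), the second bracket is at most $C\Sigma_{\beta'}^{1/2}$. Hence
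$$\mathcal W_2(\eta^N_t,\mathcal L^N)\lesssim N^{-\gamma}(\log N)^{1/2}.$$

*Step 2: coupling.* The variable $\sqrt N\mathcal L^N$ is the sum of the independent centered terms
$$\delta_{\Phi_t(\theta^i_0)}-\bar\mu_t-\operatorname{div}(u[\theta^i_0]\bar\mu_t)\qquad\text{and}\qquad-\operatorname{div}(v_{k/N}[z_k]\bar\mu_t).$$
We claim that they lie in a fixed subset of $H^{-J}$ of width exponent $a=\min(1/2,\beta/\kappa)$.

Since $\bar\mu_t\in H^{1-J}$, the linear map $g\mapsto\operatorname{div}(g\bar\mu_t)$ is bounded from some $C^{m}$ to $H^{-J}$. The fields $u[\theta]$ and $v_s[z]$ are bounded in every $C^m$. Their Fourier series on a cube containing $B$ therefore converge faster than any power of the number of terms. This handles the divergence terms.

It remains to treat the Dirac masses. If $\kappa=0$, there are only finitely many. Otherwise, cover $\operatorname{supp}\bar\mu_t$ by $Ch^{-\kappa}$ balls of radius $h$, and fix an integer $r>\beta$. For $\theta$ in the ball with center $\theta'$, approximate $\widehat{\delta_\theta}(\xi)=e^{-i\xi\cdot\theta}$ by
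$$1_{\{|\xi|\le1/h\}}\,e^{-i\xi\cdot\theta'}\sum_{j<r}\frac{(-i\xi\cdot(\theta-\theta'))^j}{j!}.$$
These approximations lie in a space of dimension $\lesssim h^{-\kappa}$. The squared error in $H^{-J}$ is at most
$$\int\min(1,h|\xi|)^{2r}\langle\xi\rangle^{-2J}d\xi\lesssim h^{2\beta}.$$
This proves the claim. Let $G^N$ be centered Gaussian with the covariance of $\mathcal L^N$. Lemma 5.2 gives $\mathcal W_2(\mathcal L^N,G^N)\lesssim N^{-a}(\log N)^{3/2}$.

*Step 3: time discretization.* We can realize $G^N$ by formula (3.5), with $v_s$ replaced by $v_{\lfloor Ns\rfloor/N}1_{\{s<n/N\}}$. Since $v_s$ is bounded and Lipschitz in $s$, the white noise isometry gives $\mathcal W_2(G^N,\bar\eta_t)\lesssim N^{-1/2}$. $\square$

## 6. Lower Bounds for the Gaussian Approximation

Assumption 1.3 is in force in this section.

### 6.1 An obstruction at small scales

The signed measure $\eta^N_t$ has total variation at most $2\sqrt N$. We find a scale at which the smoothed Gaussian limit exceeds this bound.

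**Lemma 6.1.** *Under the hypotheses of Theorem 1.7, with $\kappa_*=\max(\kappa,2)$,*
$$\mathcal W_1(\eta^N_t,\bar\eta_t)\gtrsim N^{1/2-(\beta+\kappa/2)/\kappa_*}.$$

*Proof.* Let $\chi$ be a smooth probability density supported in the unit ball. For small $h$ put
$$\chi_h=h^{-D}\chi(\cdot/h),\qquad p_h=\chi_h*\bar\mu_t,\qquad \mathcal V_h=\mathbb E\|\chi_h*\bar\eta_t\|_{L^1}.$$
Both $p_h$ and $\chi_h*\bar\eta_t$ vanish outside the $h$-neighbourhood $K_h$ of $\operatorname{supp}\bar\mu_t$. This set lies in $\mathcal O$ and has volume $\lesssim h^{D-\kappa}$. We claim that
$$\mathcal V_h\gtrsim h^{-\kappa_*/2}. \tag{6.1}$$

We use the representation (3.5). The Gaussian variable $\chi_h*\zeta(\theta)$ has variance $\chi_h^2*\bar\mu_t(\theta)-p_h(\theta)^2$. By the Cauchy–Schwarz inequality and the bound on the mass of balls, $p_h^2\lesssim h^\kappa\,\chi_h^2*\bar\mu_t$. The standard deviation is therefore at least $(C^{-1}h^{-\kappa/2}-1)p_h(\theta)$. Integrating over $\theta$ gives
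$$1+\mathbb E\|\chi_h*\zeta\|_{L^1}\gtrsim h^{-\kappa/2}. \tag{6.2}$$

For a smooth vector field $U$ we have Friedrichs' commutator bound
$$\|\chi_h*\operatorname{div}(U\bar\mu_t)-U\cdot\nabla p_h\|_{L^1}\lesssim\|\nabla U\|_\infty. \tag{6.3}$$
Indeed, the function on the left equals $\int\nabla\chi_h(\theta-\theta')\cdot(U(\theta')-U(\theta))\,\bar\mu_t(d\theta')$. Combining (6.2) with (6.3) for $U=U^0+U^1$ gives
$$h^{-\kappa/2}\lesssim1+\mathcal V_h+\|\nabla p_h\|_{L^1}.$$
On the other hand, Jensen's inequality conditional on $\mathbb W_1$ gives $\mathcal V_h\ge\mathbb E\|\chi_h*\operatorname{div}(U^1\bar\mu_t)\|_{L^1}$. By Lemma 3.2, $\mathbb E|U^1\cdot\nabla p_h|\gtrsim|\nabla p_h|$ pointwise. So (6.3) yields $\|\nabla p_h\|_{L^1}\lesssim1+\mathcal V_h$. Altogether,
$$h^{-\kappa/2}+\|\nabla p_h\|_{L^1}\lesssim1+\mathcal V_h.$$
This proves (6.1) when $\kappa\ge2$.

If $\kappa<2$, then $\kappa<D$. The function $\chi_{Lh}*p_h$ is bounded by $C(Lh)^{\kappa-D}$, so its integral over $K_h$ is at most $CL^{\kappa-D}$. Fix $L$ so that this is at most $1/2$. Since $p_h$ has integral one over $K_h$,
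$$\tfrac12\le\|p_h-\chi_{Lh}*p_h\|_{L^1}\le Lh\,\|\nabla p_h\|_{L^1}.$$
This proves (6.1) in the remaining case.

Now take any coupling of $\eta^N_t$ and $\bar\eta_t$. We have $\|\chi_h*\eta^N_t\|_{L^1}\le2\sqrt N$, and $\|\chi_h*\rho\|_{L^2}\lesssim h^{-J}\|\rho\|_{-J}$ for every $\rho$. The Cauchy–Schwarz inequality on $K_h$ gives
$$\mathcal V_h-2\sqrt N\le\mathbb E\|\chi_h*(\bar\eta_t-\eta^N_t)\|_{L^1(K_h)}\lesssim h^{-\beta-\kappa/2}\,\mathbb E\|\bar\eta_t-\eta^N_t\|_{-J}.$$
Take $h=\delta N^{-1/\kappa_*}$. By (6.1), $\mathcal V_h\ge3\sqrt N$ when the constant $\delta$ is small enough. The lemma follows. $\square$

### 6.2 An obstruction from the bias

**Lemma 6.2.** *There is $f\in C_c^\infty$ such that $\mathbb E\langle f,\eta^N_t\rangle\gtrsim N^{-1/2}$. Consequently $\mathcal W_1(\eta^N_t,\bar\eta_t)\gtrsim N^{-1/2}$, however large $J$ is.*

*Proof.* Let $\tilde\theta=\Phi_t(\theta^1_0)$, which has law $\bar\mu_t$. Let $\Delta$ be the first coordinate of $\theta^1_n-\tilde\theta=\Psi(\tilde\theta)-\tilde\theta$. All summands of $U^N$ except one are centered and independent of $\theta^1_0$, and $U^{1,N}$ is independent of the whole initialization. Lemmas 3.1 and 3.2 therefore give
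$$\big|\mathbb E[\Delta\mid\theta^1_0]\big|\le\frac CN,\qquad\mathbb E[\Delta^2\mid\theta^1_0]\ge\frac1{CN},\qquad\mathbb E[|\Delta|^3\mid\theta^1_0]\le\frac C{N^{3/2}}.$$
Let $f\in C_c^\infty$ equal $e^{\lambda c}$ on $B$, with $\lambda>0$. By exchangeability and the inequality $e^a\ge1+a+a^2/2+a^3/6$,
$$\mathbb E\langle f,\mu^N_t-\bar\mu_t\rangle=\mathbb E\big[f(\tilde\theta)(e^{\lambda\Delta}-1)\big]\ge\frac{\langle f,\bar\mu_t\rangle}N\Big(\frac{\lambda^2}{2C}-C\lambda-\frac{C\lambda^3}{\sqrt N}\Big).$$
Fix $\lambda$ large and then let $N$ be large. This proves the first claim. The second follows because $\bar\eta_t$ is centered. $\square$

## 7. Proof of the Main Results

Theorem 1.6 follows from Lemmas 4.1 and 4.2. Theorem 1.7 follows from Lemmas 5.3, 6.1 and 6.2.

*Proof of Theorem 1.5(1).* The projection $\Pi_M$ is bounded between any two of the spaces $H^r$. By Theorem 1.2, $\Pi_M\eta^N$ converges in distribution to $\Pi_M\bar\eta$ in $D_{H^{-J}}([0,T])$.

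Apply Fatou's lemma to $\sup_s\|(\Pi_{M'}-\Pi_M)\eta^N_s\|_{-J}$, and then let $M'\to\infty$. By (4.1), $\mathbb E\sup_s\|\Pi_M^\perp\bar\eta_s\|_{-J}\to0$ as $M\to\infty$. In particular, $\bar\eta$ has continuous paths in $H^{-J}$. The truncation errors for $\eta^N$ and for $\bar\eta$ are thus uniformly small, and the approximation theorem [3, Theorem 3.2] gives the claim. $\square$

*Proof of Theorem 1.5(2).* Suppose first that $J>D/2$ and $\bar\mu_0\notin H^{1-J}$. Then $\mathcal E(\sqrt N)\to\infty$. Lemma 4.1 gives $\mathbb E\|\eta^N_t\|_{-J}^4\lesssim\mathcal E(\sqrt N)^2$. By Lemma 4.2 and the Paley–Zygmund inequality,
$$\mathbb P\big(\|\eta^N_t\|_{-J}^2\ge C^{-1}\mathcal E(\sqrt N)\big)\ge C^{-1}$$
for all large $N$. So no subsequence is bounded in probability.

Now let $J\le D/2$. If $\bar\mu_0\notin H^{-D/2}$, apply the previous case with exponent $D/2+1$, for which the norm is smaller. If $\bar\mu_0\in H^{-D/2}$, then $\bar\mu_t\in H^{-D/2}$ by Lemma 2.1. The atomic measure $\mu^N_t$ is not in this space, so $\|\eta^N_t\|_{-J}=\infty$. $\square$

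## 8. Conclusion

The Sobolev exponent in the mean field central limit theorem can be lowered to any $J>D/2+1$, and no further without a condition on the initialization. Under label noise and a spanning condition, the exact requirement is that $J>D/2$ and $\bar\mu_0\in H^{1-J}$. For initial laws of dimension $\kappa$, we have also determined the exponent of the Gaussian approximation error.

The upper and lower bounds in Theorem 1.7 differ by a factor $(\log N)^{3/2}$. The lower bound applies equally to couplings of whole trajectories, whereas the upper bound is proved only at a fixed time.

## Appendix A. Proof of Lemma 5.1

For positive semidefinite matrices, let $\mathsf b(\Lambda',\Lambda)$ be the $\mathcal W_2$-distance between $\mathcal N(0,\Lambda')$ and $\mathcal N(0,\Lambda)$. It equals the minimum of $\|\sqrt{\Lambda'}-\sqrt\Lambda\,O\|_{\rm HS}$ over orthogonal matrices $O$; see [2].

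*Step 1: a bound for $\mathsf b$.* Suppose $\Lambda$ is diagonal with positive entries $\lambda_j$. We claim that
$$\mathsf b(\Lambda',\Lambda)^2\le2\sum_{j,l}\frac{(\Lambda'-\Lambda)_{jl}^2}{\lambda_j+\lambda_l}. \tag{A.1}$$
The argument is a Gaussian version of that of Peyre [16]. Put $K_{jl}=(\Lambda'-\Lambda)_{jl}\lambda_l/(\lambda_j+\lambda_l)$, so that $K+K^\top=\Lambda'-\Lambda$. Let $\Lambda^s=(1-s)\Lambda+s\Lambda'$ for $0\le s<1$.

The solution of $\dot\omega_s=K(\Lambda^s)^{-1}\omega_s$ with $\omega_0\sim\mathcal N(0,\Lambda)$ has law $\mathcal N(0,\Lambda^s)$, because $\Lambda^s$ solves the linear equation for its covariance. Since $\Lambda^s\succeq(1-s)\Lambda$,
$$\mathbb E|\dot\omega_s|^2\le\frac{\operatorname{tr}(K\Lambda^{-1}K^\top)}{1-s}=\frac1{2(1-s)}\sum_{j,l}\frac{(\Lambda'-\Lambda)_{jl}^2}{\lambda_j+\lambda_l}.$$
Integrating the square root over $[0,1)$ gives (A.1).

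*Step 2: martingale embedding.* By taking conditional expectations on finite partitions and passing to the limit, we may assume that each $V_i$ takes finitely many values. Revealing $V_i$ through yes-or-no questions produces a finite martingale in the unit ball whose steps have two outcomes. Realize each step by running a Brownian motion along the segment between the two outcomes until it reaches an endpoint. This gives, independently for each $i$,
$$V_i=\int_0^\infty e_i(r)\,dB_i(r),\qquad|e_i(r)|=1_{\{r\le\tau_i\}},$$
where $B_i$ is a real Brownian motion, $\tau_i$ is a stopping time, and the martingale stays in the unit ball. Hence $\mathbb E[(\tau_i-r)_+\mid\mathcal F_r]\le1$. Iterating Markov's inequality gives $\mathbb P(\tau_i>r)\le2^{-\lfloor r/2\rfloor}$.

Put
$$a_i(r)=Ae_i(r),\qquad\Lambda'_r=\sum_ia_i(r)a_i(r)^\top,\qquad\Lambda_r=\mathbb E\Lambda'_r.$$
On an enlarged probability space, $S=\int_0^\infty\sqrt{\Lambda_r'}\,d\mathbf B_r$ for a Brownian motion $\mathbf B$ in $\mathbb R^m$. Choose orthogonal matrices $O_r$ attaining $\mathsf b(\Lambda'_r,\Lambda_r)$, as a Borel function of the pair. By Lévy's theorem, $\int O_r\,d\mathbf B_r$ is a Brownian motion. So $G=\int_0^\infty\sqrt{\Lambda_r}\,O_r\,d\mathbf B_r$ is Gaussian with the covariance of $S$, and
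$$\mathbb E|S-G|^2=\int_0^\infty\mathbb E\,\mathsf b(\Lambda'_r,\Lambda_r)^2\,dr. \tag{A.2}$$

*Step 3: the integrand.* Fix $r$ and drop it from the notation. Every $a_i$ lies almost surely in the range of $\Lambda$, so we may work in an eigenbasis of that range. By (A.1) and independence,
$$\mathbb E\,\mathsf b(\Lambda',\Lambda)^2\le2\sum_i\mathbb E\sum_{j,l}\frac{a_{ij}^2a_{il}^2}{\lambda_j+\lambda_l}=2\int_0^\infty\sum_i\mathbb E\big(a_i\cdot e^{-s\Lambda}a_i\big)^2ds.$$
Since $a_i=Ae_i$ and $|e_i|\le1$, we have $|a_i\cdot e^{-s\Lambda}a_i|\le|A^\top e^{-s\Lambda}a_i|$. Therefore
$$\mathbb E\,\mathsf b(\Lambda',\Lambda)^2\le2\int_0^\infty\operatorname{tr}\big(A^\top\Lambda e^{-2s\Lambda}A\big)\,ds\le\|A\|_{\rm HS}^2.$$
The independent coupling also gives, for almost every $r$,
$$\mathbb E\,\mathsf b(\Lambda'_r,\Lambda_r)^2\le2\operatorname{tr}\Lambda_r\le2k\,2^{-\lfloor r/2\rfloor}\|A\|_{\rm HS}^2.$$
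Inserting the smaller of the two bounds into (A.2) proves the lemma. $\square$

## Appendix B. Auxiliary Lemmas

*Proof of Lemma 2.1.* Composition with $\Psi$ or $\Psi^{-1}$ is bounded on $H^r$ for integers $r\ge0$, by the chain rule. Duality and a change of variables extend this to negative integers, and interpolation extends it to all $r$. The first bound follows by duality.

If $\|\nabla u\|_\infty>1/2$, the other two bounds follow from the first. Otherwise the maps $\Psi_\tau=\mathrm{id}+\tau u$, $0\le\tau\le1$, are diffeomorphisms with uniform bounds, and
$$f\circ\Psi-f=\int_0^1u\cdot(\nabla f)\circ\Psi_\tau\,d\tau,$$
$$f\circ\Psi-f-u\cdot\nabla f=\int_0^1(1-\tau)\,u^\top\big((\nabla^2f)\circ\Psi_\tau\big)u\,d\tau.$$
The first expression has $H^{-r-1}$ norm $\lesssim\|u\|_{C^m}\|f\|_{-r}$. The second has $H^{-r-2}$ norm $\lesssim\|u\|_{C^m}^2\|f\|_{-r}$. Pairing with $\rho$ gives the result. $\square$

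*Proof of Lemma 2.2.* Tile $\mathbb R^D$ by cubes $\mathsf Q$ of diameter $h$. Each cube is within distance $2h$ of a bounded number of others. Hence
$$\Gamma_\mu(2h)\lesssim\sum_{\mathsf Q}\mu(\mathsf Q)^2\le\Gamma_\mu(h).$$
For an even Schwartz function $g$,
$$\iint g(R(\theta-\theta'))\,\mu(d\theta)\mu(d\theta')=(2\pi R)^{-D}\int\hat g(\xi/R)\,|\hat\mu(\xi)|^2\,d\xi.$$
If $g\ge0$ and $g(0)>0$, the doubling bound and the rapid decay of $g$ show that the left side is comparable to $\Gamma_\mu(1/R)$. A Gaussian $g$ gives the upper bound for $I_\mu(R)$. A choice of $g$ with $\hat g$ supported in the unit ball gives the lower bound. $\square$

## References

1. A. Bernou and M. Duerinckx. Uniform-in-time estimates on corrections to mean field for interacting Brownian particles. arXiv:2405.19306.
2. R. Bhatia, T. Jain and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.* 37, 2019.
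3. P. Billingsley. *Convergence of Probability Measures*, 2nd edition. Wiley, 1999.
4. S. Bourguin and K. Spiliopoulos. Uniform-in-time quantitative fluctuations of large scale interacting particle systems. arXiv:2605.03057.
5. W. Braun and K. Hepp. The Vlasov dynamics and its fluctuations in the 1/N limit of interacting classical particles. *Comm. Math. Phys.* 56, 1977.
6. A. Cecchin and P. Nikolaev. Convergence rate for fluctuations of mean field interacting diffusion and application to 2D viscous vortex model and Coulomb potential. arXiv:2509.01266.
7. Z. Chen, G. M. Rotskoff, J. Bruna and E. Vanden-Eijnden. A dynamical central limit theorem for shallow neural networks. arXiv:2008.09623.
8. A. Descours, A. Guillin, G. Lacour, M. Michel, B. Nectoux and P. Stos. Quantifying uncertainty in wide two-layer neural networks: on the law of the limiting fluctuation process. arXiv:2606.05982.
9. A. Descours, A. Guillin, M. Michel and B. Nectoux. Law of large numbers and central limit theorem for wide two-layer neural networks: the mini-batch and noisy case. arXiv:2207.12734.
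10. A. Descours and G. Lacour. Fluctuations of nonlinear observables in mean field neural network training. arXiv:2610.09768.
11. M. Duerinckx. On the size of chaos via Glauber calculus in the classical mean-field dynamics. arXiv:1912.01366.
12. R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48, 2020.
13. B. Fernandez and S. Méléard. A Hilbertian approach for fluctuations on the McKean–Vlasov model. *Stochastic Process. Appl.* 71, 1997.
14. B. Gess, R. S. Gvalani and V. Konarovskyi. Conservative SPDEs as fluctuating mean field limits of stochastic gradient descent. arXiv:2207.05705.
15. S. Mei, A. Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *Proc. Natl. Acad. Sci. USA* 115, 2018.
16. R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.* 24, 2018.
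17. J. Sirignano and K. Spiliopoulos. Mean field analysis of neural networks: a law of large numbers. arXiv:1805.01053.
18. J. Sirignano and K. Spiliopoulos. Mean field analysis of neural networks: a central limit theorem. *Stochastic Process. Appl.* 130, 2020. arXiv:1808.09372.
19. Z. Wang, X. Zhao and R. Zhu. Gaussian fluctuations for interacting particle systems with singular kernels. *Arch. Ration. Mech. Anal.* 247, 2023.
20. A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* 170, 2018.
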